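# A scalar criterion for the coincidence of metric and generalized projections, and the spaces in which it holds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a closed convex cone in a real reflexive strictly convex and smooth Banach space $X$. Song and Cao stated that the equation $\langle Jx-JP_Kx,P_Kx\rangle=0$ forces the metric projection $P_Kx$ to equal the generalized projection $\Pi_Kx$. We prove that this implication holds for all $K$ and $x$ if and only if $X$ is a Hilbert space or $\dim X\le2$. Every other such space contains a counterexample in which $K$ is a two-dimensional subspace. The equation lowers the best universal constant in $\|P_Kx-\Pi_Kx\|\le C\|x\|$ only from $3$ to $2$. If it holds at every point, then the projections coincide for subspaces and for polyhedral cones in finite-dimensional spaces, but they can still differ for the ice cream cone.

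*Keywords:* Duality mapping; Metric projection; Generalized projection; Characterization of Hilbert spaces; Ice cream cone

## 1. Introduction

Moreau's theorem [9] splits an element of a Hilbert space into its metric projections onto a closed convex cone $K$ and onto the polar cone $K^0$. Alber [2] extended it to reflexive strictly convex and smooth Banach spaces in the form
$$x=P_Kx+J^{-1}\Pi_{K^0}Jx,\qquad \langle \Pi_{K^0}Jx,P_Kx\rangle=0,$$
where $J$ is the duality mapping and $\Pi$ is the generalized projection. The operators $P_K$ and $\Pi_K$ differ in general (see [3,8]), and one would like to know when they agree. In 2004, Song and Cao [12, Theorem 5.1] stated that the single equation
$$\langle Jx-JP_Kx,\;P_Kx\rangle=0\tag{1}$$
implies $P_Kx=\Pi_Kx$. Their argument identifies $Jx-JP_Kx$ with $P_{K^0}Jx$ without checking that this functional belongs to $K^0$. With that inclusion as an additional hypothesis the conclusion is correct, as in the remark following their theorem. Without it the statement is false. The decomposition theorems of [12] are not affected.

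In this paper we determine exactly how far the criterion (1) reaches within this class of spaces. We first prove that it is valid in Hilbert spaces, in spaces of dimension at most two, and in no others. We then show that (1) yields the bound $\|P_Kx-\Pi_Kx\|\le2\|x\|$ and no better universal bound. Finally, we show that imposing (1) at every point is sufficient for subspaces and for polyhedral cones in finite-dimensional spaces, but not for the ice cream cone.

The closest earlier results known to us characterize Hilbert spaces by the linearity of metric projections onto subspaces, or by the convexity of the cones $P_K^{-1}(0)$ (see Németh [10] and the references there). The property considered here is only conditional: it constrains the projections on the solution set of (1), which depends on the unknown norm. Our proof follows this set globally and requires no regularity of the norm beyond smoothness. Its last step uses the local Blaschke–Kakutani theorem of Ivanov, Mamaev and Nordskova [6].

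## 2. Preliminaries

Throughout, $X$ is a real reflexive strictly convex and smooth Banach space, and $f(x)=\frac12\|x\|^2$. The duality mapping $J:X\to X^*$ is the Gâteaux derivative of $f$. We use the following standard properties.

- $J$ is bijective and strictly monotone, and $J(tx)=tJx$ for $t\in\mathbb R$.
- $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$, and $J^{-1}$ is the duality mapping of $X^*$.
- The duality mapping of a closed subspace $Y$ is $y\mapsto (Jy)|_Y$.
- If $\dim X<\infty$, then $J$ is a homeomorphism.

For a nonempty closed convex cone $K$, the points $P_Kx$ and $\Pi_Kx$ minimize, respectively, $\|x-y\|$ and $\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$ over $y\in K$. For $u\in K$, put
$$K^0=\{\xi\in X^*:\langle\xi,y\rangle\le0\ \ \forall y\in K\},\qquad N_K(u)=\{\xi\in K^0:\langle \xi,u\rangle=0\}.$$
The two projections obey the following variational principles (see [1] and [12, Corollaries 2.1 and 2.2]).

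**Lemma 2.1.** *For $x\in X$ and $u\in K$,*
$$u=P_Kx\iff J(x-u)\in N_K(u),\qquad u=\Pi_Kx\iff Jx-Ju\in N_K(u).$$

A finite-dimensional space is called *Euclidean* if its norm comes from an inner product. We shall need four known theorems.

- (Jordan–von Neumann [7].) A norm comes from an inner product if and only if it satisfies the parallelogram law. In particular, it suffices that all two-dimensional subspaces be Euclidean.
- (Alexandrov; see [11, Chapter 13].) The gradient of a differentiable convex function on $\mathbb R^n$ is Fréchet differentiable almost everywhere, with symmetric positive semidefinite derivative.
- (Stepanov; see [5, 3.1.9].) A real function $m$ on an open subset of $\mathbb R^n$ is differentiable at almost every point $v$ at which $m(v')-m(v)=O(|v'-v|)$ as $v'\to v$.
- (Local Blaschke–Kakutani theorem [6, Theorem 1.2].) Let $\mathcal U$ be a nonempty connected open set of two-dimensional subspaces of a three-dimensional normed space, each the range of a linear projection of norm one. Then, on the union of these subspaces, the unit ball coincides either with a cylinder or with a sublevel set of a positive semidefinite quadratic form. In particular, if the norm is strictly convex, all members of $\mathcal U$ are Euclidean.

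We also need an elementary variant of Sard's theorem.

**Lemma 2.2.** *Let $\Psi(s,v)$ be a continuous real function on an open subset of $\mathbb R\times\mathbb R^n$. Let $\Sigma$ be the set of its zeros at which it is differentiable with $\partial_s\Psi=0$ and $D_v\Psi\ne0$. Then the projection of $\Sigma$ to $\mathbb R^n$ has measure zero.*

**Proof.** The part of $\Sigma$ on which $\partial\Psi/\partial v_i\neq0$ is a Borel set, so its projection is Lebesgue measurable. By Fubini's theorem it suffices to treat $n=1$.

In that case $|v'-v|=o(|s'-s|)$ as $(s',v')$ tends to $(s,v)\in\Sigma$ within $\Sigma$. Sort the points of $\Sigma$ according to a radius $1/j$ within which $|v'-v|\le|s'-s|$, and subdivide into sets of diameter less than $1/j$. This represents $\Sigma$ as a countable union of graphs of $1$-Lipschitz functions $\varphi:D\to\mathbb R$, $D\subset\mathbb R$. A Lipschitz extension of $\varphi$ to $\mathbb R$ has derivative zero almost everywhere on $D$. Hence $\varphi(D)$ has measure zero. $\square$

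## 3. A characterization of three-dimensional Euclidean spaces

For $v\neq0$, let $H_v=\ker Jv$.

**Theorem 3.1.** *Let $X$ be a three-dimensional strictly convex and smooth space. Suppose that, for all $v\ne0$ and $u\in H_v\setminus\{0\}$,*
$$\langle J(u+v)-Ju,u\rangle=0\quad\Longrightarrow\quad J(u+v)-Ju\in\mathbb R\,Jv.\tag{2}$$
*Then $X$ is Euclidean.*

The proof rests on three lemmas, in which the hypotheses of the theorem are in force. Define a $C^1$ function on the plane $H_v$ by
$$g_v(u)=f(u+v)-f(u)-f(v).$$
A point $u\in H_v$ is critical for $g_v$ exactly when
$$J(u+v)-Ju=\lambda Jv$$
for some $\lambda$, which we call the *multiplier* of $u$. The origin is critical. Condition (2) says that a nonzero point is critical as soon as the radial derivative of $g_v$ vanishes there.

Evaluating the last equation at $v$ and at $u+v$, and using strict monotonicity, we get
$$\lambda>0,\qquad(\lambda-1)\|v\|^2=2g_v(u)-\langle Ju,v\rangle.\tag{3}$$
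For almost every $v$, the mapping $J$ has a symmetric positive semidefinite derivative $A_v$ at $v$. For such $v$ and a unit vector $\theta\in H_v$,
$$\lim_{t\to0}\frac{2g_v(t\theta)}{t^2}=\langle A_v\theta,\theta\rangle-1,\qquad\lim_{t\to+\infty}\frac{g_v(t\theta)}t=\langle J\theta,v\rangle.\tag{4}$$
To a critical point $u$ with multiplier $\lambda$ we attach the functional
$$q_v(u)=(Ju-\lambda A_vu)|_{H_v}.$$

In order to vary $v$, put
$$\pi_vy=y-\frac{\langle Jv,y\rangle}{\|v\|^2}\,v,\qquad\Phi(y,v)=g_v(\pi_vy)\qquad(y\in X,\ v\ne0).$$
The function $\Phi$ is continuous and is $C^1$ in $y$, with $D_y\Phi=0$ when $\pi_vy$ is critical. It is jointly differentiable wherever $A_v$ exists.

Suppose that $A_v$ exists and $u=\pi_vy$ is critical. Let $\dot u$ be the derivative of $\pi_vy$ with respect to $v$ in a direction $w\in H_v$. Differentiating $\langle Jv,u\rangle=0$ gives $\langle Jv,\dot u\rangle=-\langle A_vu,w\rangle$. Therefore
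$$D_v\Phi(y,v)\,w=\lambda\langle Jv,\dot u\rangle+\langle J(u+v)-Jv,w\rangle=\langle q_v(u),w\rangle.\tag{5}$$

Let $0\le a<b$ be rational and $\theta\in H_v\setminus\{0\}$. We call the segment $[a,b]\theta$ a *peak* if the maximum of $g_v$ on it is not attained at $b\theta$ and, in case $a>0$, is not attained at $a\theta$. A *valley* is defined in the same way using the minimum. By (2), the maximum points of a peak and the minimum points of a valley are critical.

**Lemma 3.1.** *For almost every $v$ the following holds. If $[a,b]\theta_0$ is a peak, then so is $[a,b]\theta$ for all $\theta\in H_v$ near $\theta_0$, and $g_v$ and $q_v$ are constant on the union of the sets of maximum points of these segments. The same is true for valleys and minimum points.*

**Proof.** We use the envelope argument of Danskin [4]. Fix $a,b$ and set
$$M(y,v)=\max_{a\le t\le b}\Phi(ty,v).$$
The set of pairs $(y,v)$ for which $[a,b]\pi_vy$ is a peak is open. Write it as a countable union of products $B\times B'$ of open balls, and consider one of them.

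If $t$ and $t'$ are maximizers for $(y,v)$ and $(y',v)$ in $B\times B'$, then
$$\Phi(ty',v)-\Phi(ty,v)\le M(y',v)-M(y,v)\le\Phi(t'y',v)-\Phi(t'y,v).$$
The derivative $D_y\Phi(\cdot,v)$ vanishes at $ty$ and at $t'y'$, and it is uniformly continuous on bounded sets. So both bounds are $o(\|y'-y\|)$. Consequently $M(y,v)=m(v)$ is independent of $y\in B$.

If $A_v$ exists, then, as $v'\to v$,
$$m(v')-m(v)=O(\|v'-v\|+\|Jv'-Jv\|_*)=O(\|v'-v\|).$$
By Stepanov's theorem, $m$ and $J$ are both differentiable at almost every $v\in B'$. Fix such a $v$, any $y\in B$, and any maximizer $t$ for $(y,v)$. The function $v'\mapsto\Phi(ty,v')-m(v')$ has a maximum at $v$, so (5) gives
$$q_v(t\pi_vy)=Dm(v)|_{H_v}.$$
The right side does not depend on $y$ or $t$. Only countably many null sets have been excluded, and valleys are treated in the same way. $\square$

**Lemma 3.2.** *For almost every $v$ the following holds. If $\theta\in H_v$ is a unit vector and $g_v(t\theta)=\gamma$ for all $t$ greater than some $T>0$, then $\lambda=1+2\gamma/\|v\|^2$ is positive and $\lambda\langle A_v\theta,\theta\rangle=1$.*

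**Proof.** Suppose that $A_v$ exists and $\theta$ is as stated. By (4), $\langle J\theta,v\rangle=0$. By (2) and (3), every $t\theta$ with $t>T$ is critical with multiplier $\lambda$, and $\lambda>0$.

Put $\Psi(y,v)=\Phi(2y,v)-\Phi(y,v)$. If $\pi_vy=t\theta$ with $t>T$, then $\Psi$ vanishes and is differentiable at $(y,v)$. At this point, by (5),
$$D_y\Psi=0,\qquad D_v\Psi\,\theta=t\,(1-\lambda\langle A_v\theta,\theta\rangle).$$
These $y$ form the half-plane $(T,\infty)\theta+\mathbb Rv$. As $\dim X=3$, it meets one of the countably many lines $L$ joining two points with rational coordinates in a fixed basis. Thus, if $\lambda\langle A_v\theta,\theta\rangle\ne1$, then $v$ lies in one of the null sets obtained by applying Lemma 2.2 to $\Psi$ on $L\times(X\setminus\{0\})$. $\square$

The next lemma is the main step. The first limit in (4) is even in $\theta$ and the second is odd. If both are nonzero, then $g_v$ changes sign on one of two opposite rays, and so has an extremum on that ray. We follow this extremum as the ray turns.

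**Lemma 3.3.** *For almost every $v$ and every unit vector $\theta\in H_v$,*
$$\langle J\theta,v\rangle\ne0\quad\Longrightarrow\quad\langle A_v\theta,\theta\rangle=1.$$

**Proof.** Fix $v$ for which $A=A_v$ exists and the conclusions of Lemmas 3.1 and 3.2 hold. On the unit circle $S$ of $H_v$, put
$$r(\theta)=\langle A\theta,\theta\rangle,\qquad F(\theta)=\langle J\theta,v\rangle.$$
Suppose that $F(\theta_0)\neq0$ and $r(\theta_0)\ne1$. Let $\varepsilon$ be the sign of $r(\theta_0)-1$. Replacing $\theta_0$ by $-\theta_0$ if necessary, we may assume that $\varepsilon F(\theta_0)<0$. Set $h(t,\theta)=\varepsilon g_v(t\theta)$. In this proof, peaks and valleys refer to $\varepsilon g_v$.

By (4), $h(\cdot,\theta_0)$ is positive for small $t>0$ and has a first positive zero. Let $c>0$ be its maximum before that zero. Let $I$ be the set of $\theta\in S$ for which there is $b>0$ with
$$h([0,b],\theta)=[0,c],\qquad0<h(b,\theta)<c.$$
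Then $\theta_0\in I$. The number $b$ can be taken rational, and $[0,b]\theta$ is then both a peak and a valley. So $I$ is open by Lemma 3.1. Let $I_0$ be its component containing $\theta_0$. By (4) and continuity,
$$\varepsilon(r-1)\ge0\quad\text{on }\overline{I_0}.\tag{6}$$
We shall use the following observation twice.

$(*)$ *If $h([0,t],\theta)=[0,c]$ and $h(t,\theta)=c$, and if for some $s>t$ we have $h(\cdot,\theta)\le c$ on $[0,s]$ and $h(s,\theta)<c$, then $\theta\in I$.*

Indeed, one can take for $b$ the first time after $t$ at which $h(\cdot,\theta)$ reaches a level slightly below $c$.

For $\theta\in I_0$, define
$$\tau(\theta)=\min\{t\ge0:h(t,\theta)=c\},\qquad\sigma(\theta)=\inf\{t\ge0:h(t,\theta)>c\}.$$
Thus $0<\tau<\sigma\le\infty$. The function $\tau$ is lower semicontinuous and $\sigma$ is upper semicontinuous. By Lemma 3.1, the point $\tau(\theta)\theta$ is critical and
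$$p=q_v(\tau(\theta)\theta)$$
does not depend on $\theta\in I_0$.

*Step 1: $\tau$ is bounded on $I_0\cap\{\varepsilon F\le0\}$, and $I_0\ne S$.*

Put $\delta=2c/\|v\|^2$. Let $\theta\in I_0$ satisfy $\varepsilon F(\theta)\le0$, and let $\lambda$ be the multiplier of $\tau(\theta)\theta$. By (3), $\lambda>0$ and $\varepsilon(\lambda-1)\ge\delta$. With (6) this gives
$$\varepsilon(\lambda r(\theta)-1)=\lambda\varepsilon(r(\theta)-1)+\varepsilon(\lambda-1)\ge\delta.\tag{7}$$
Since $\langle p,\theta\rangle=\tau(\theta)(1-\lambda r(\theta))$, we obtain
$$-\varepsilon\langle p,\theta\rangle\ge\delta\,\tau(\theta)>0.$$
This bounds $\tau(\theta)$. The odd continuous function $F$ has two opposite zeros, and the last inequality cannot hold at both. Hence $I_0\neq S$.

*Step 2: on the open set $I_1=\{\theta\in I_0:\sigma(\theta)<\infty\}$, the number*
$$d(\theta)=\min\{h(t,\theta):\tau(\theta)\le t\le\sigma(\theta)\}$$
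*is less than $c$ and locally constant. The corresponding minimum points are critical, and $q_v$ takes a single, locally constant value at them.*

The inequality $d<c$ follows from the definition of $I$. Fix $\theta_*\in I_1$ and a level $\ell\in(d(\theta_*),c)$. In $(\tau(\theta_*),\sigma(\theta_*))$, choose a rational $a$ just before the first time, and a rational $b$ just after the last time, at which $h(\cdot,\theta_*)=\ell$. Then $h(a,\theta_*)$ and $h(b,\theta_*)$ lie in $(\ell,c)$. Moreover, for some $\eta>0$,
$$h(\cdot,\theta)>\ell\quad\text{on }[\tau(\theta_*)-\eta,a]\cup[b,\sigma(\theta_*)+\eta]$$
for $\theta=\theta_*$, and hence for all $\theta$ near $\theta_*$.

The segments $[0,a]\theta_*$ and $[0,b]\theta_*$ are peaks with maximum $c$. By Lemma 3.1 and semicontinuity, for $\theta$ near $\theta_*$,
$$\tau(\theta_*)-\eta<\tau(\theta)<a,\qquad b<\sigma(\theta)<\sigma(\theta_*)+\eta.$$
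Also, $[a,b]\theta$ is a valley with minimum below $\ell$. So the minimum points in question are exactly those of this valley, and Lemma 3.1 proves the assertion.

By Step 1, $I_0$ is an open arc. Let $\bar\theta$ be an endpoint of it. Then $\bar\theta\notin I$.

*Step 3: there are $\theta_k\in I_0$ such that $\theta_k\to\bar\theta$, the sequence $\tau(\theta_k)$ is bounded, and $\sigma(\theta_k)\to\infty$ in $(0,\infty]$.*

If $\sigma(\theta)=\infty$, then $\varepsilon F(\theta)\le0$ by (4). So Step 1 settles the case in which such $\theta$ accumulate at $\bar\theta$.

Otherwise some arc ending at $\bar\theta$ lies in $I_1$. Take $\theta_k\to\bar\theta$ in this arc and write $\tau_k=\tau(\theta_k)$. By Step 2 there are critical points $s_k\theta_k$, with $\tau_k<s_k<\sigma(\theta_k)$, such that
$$h(s_k,\theta_k)=d<c,\qquad q_v(s_k\theta_k)=p',$$
where $d$ and $p'$ do not depend on $k$. If $(s_k)$ had a bounded subsequence, passing to the limit and using $(*)$ would give $\bar\theta\in I$. Hence $s_k\to\infty$, and so $\sigma(\theta_k)\to\infty$.

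Suppose that $\tau_k\to\infty$ along a subsequence. By Step 1, $\varepsilon F(\theta_k)>0$ for large $k$ in this subsequence. Let $\lambda_k$ and $\mu_k$ be the multipliers of $\tau_k\theta_k$ and $s_k\theta_k$. By (3),
$$\varepsilon(\lambda_k-\mu_k)\|v\|^2=2(c-d)+(s_k-\tau_k)\,\varepsilon F(\theta_k)\ge2(c-d).\tag{8}$$
On the other hand,
$$(J\theta_k-\lambda_kA\theta_k)|_{H_v}=p/\tau_k\to0,\qquad(J\theta_k-\mu_kA\theta_k)|_{H_v}=p'/s_k\to0.$$
Evaluating at $\bar\theta$ and using the symmetry of $A$, we find that $\lambda_k\langle A\bar\theta,\theta_k\rangle$ and $\mu_k\langle A\bar\theta,\theta_k\rangle$ both tend to $1$. In particular $A\bar\theta\ne0$, so $r(\bar\theta)>0$ because $A$ is positive semidefinite. Thus $\lambda_k$ and $\mu_k$ both tend to $1/r(\bar\theta)$, contrary to (8).

*Step 4: conclusion.*

Pass to a subsequence along which $\tau(\theta_k)\to\bar t$. Then
$$h([0,\bar t\,],\bar\theta)=[0,c],\qquad h(\bar t,\bar\theta)=c,\qquad h(\cdot,\bar\theta)\le c\ \text{ on }[0,\infty).$$
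Since $\bar\theta\notin I$, observation $(*)$ shows that $h(t,\bar\theta)=c$ for all $t\ge\bar t$. By Lemma 3.2, $\lambda=1+\varepsilon\delta$ is positive and $\lambda r(\bar\theta)=1$. But (6) and the computation in (7) give $\varepsilon(\lambda r(\bar\theta)-1)\ge\delta>0$, a contradiction. $\square$

**Proof of Theorem 3.1.** For an open set $B\subset X$, let
$$Z_B=\{v\ne0:\langle Jy,v\rangle=0\text{ for all }y\in B\cap H_v\},$$
and let $E=\{v\neq0:H_v\text{ is Euclidean}\}$. Since $\pi_v$ depends continuously on $v$, these sets are closed in $X\setminus\{0\}$; for $E$, use the parallelogram law.

We first show that $E$ contains almost every point of the open set $V=(X\setminus\{0\})\setminus Z_X$. Fix a countable base of open balls. By Lebesgue's density theorem, almost every $v\in V$ satisfies the conclusion of Lemma 3.3 and is a density point of each $Z_B$ containing it, with $B$ in the base. Fix such a $v$, write $A=A_v$, and consider the $C^1$ function
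$$R(y)=\langle Ay,y\rangle/\|y\|^2,\qquad y\in H_v\setminus\{0\}.$$
By Lemma 3.3, $R=1$ on the nonempty relatively open cone $U=\{y\in H_v:\langle Jy,v\rangle\ne0\}$. It follows that $A$ is positive definite on $H_v$. Otherwise the norm would equal the absolute value of a linear functional on $U$, contrary to strict convexity.

Let $\theta\in H_v\setminus\overline U$. Then $v\in Z_B$ for some ball $B$ of the base containing $\theta$. Choose $w\in H_v\setminus\{0\}$ with $\langle A\theta,w\rangle=0$. The vectors $\theta,w$ form a basis of $H_v$. As $v$ is a density point of $Z_B$, there are $v_k\in Z_B$ and $s_k\downarrow0$ with $(v_k-v)/s_k\to w$. We have
$$\langle Jv_k,\theta\rangle/s_k\to0,\qquad\langle Jv_k,w\rangle/s_k\to\langle Aw,w\rangle>0.$$
Hence the points
$$y_k=\theta-\frac{\langle Jv_k,\theta\rangle}{\langle Jv_k,w\rangle}\,w\ \in H_v\cap H_{v_k}$$
tend to $\theta$. For large $k$ they lie in $B$, so $\langle Jy_k,v_k-v\rangle=0$. Dividing by $s_k$ and passing to the limit gives $\langle J\theta,w\rangle=0$.

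Thus $DR(\theta)w=0$, while $DR(\theta)\theta=0$ by homogeneity. So $DR$ vanishes outside $\overline U$ as well as on $U$, and by continuity it vanishes everywhere. Therefore $R\equiv1$ and $v\in E$.

Since $E$ is closed, it contains $\overline V\setminus\{0\}$. The remaining nonzero $v$ form an open subset of $Z_X$. For these $v$ we have $\|y+sv\|\ge\|y\|$ for all $y\in H_v$ and $s\in\mathbb R$, so $\|\pi_v\|=1$. Their planes $H_v$ form an open family, since $J$ is a homeomorphism. They are Euclidean by the local Blaschke–Kakutani theorem, applied to each component of the family.

Every two-dimensional subspace is some $H_v$. Hence $X$ is Euclidean by the Jordan–von Neumann theorem. $\square$

**Remark.** The symmetry of the norm is essential. On $\mathbb R^2\times\mathbb R$, let $2f(y,z)=|y|^2+z^2+(z^+)^2$ and $J=\nabla f$. Then $J(u+v)-Ju-Jv=(0,\beta)$, where $\beta=(z_u+z_v)^+-z_u^+-z_v^+$. For $u\in H_v$, the hypothesis in (2) reads $\beta z_u=0$, and this forces $\beta=0$. So (2) holds for a smooth strictly convex nonsymmetric gauge whose unit ball is not an ellipsoid.

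## 4. The range of validity of the coincidence criterion

We can now prove the main result.

**Theorem 4.1.** *For a real reflexive strictly convex and smooth Banach space $X$, the following are equivalent.*

(i) *For every nonempty closed convex cone $K$ and every $x\in X$, equation (1) implies $P_Kx=\Pi_Kx$.*

(ii) *The same holds for every two-dimensional subspace $K$.*

(iii) *The same holds for every closed hyperplane $K$ through the origin.*

(iv) *$X$ is a Hilbert space or $\dim X\le2$.*

**Proof.** Clearly (i) implies (ii) and (iii), and (i) holds in Hilbert spaces.

Let $\dim X\le2$, assume (1), and put $u=P_Kx$, $v=x-u$. Then $Jv\in N_K(u)$. If $u=0$ or $v=0$, we have $Jx-Ju=Jv$. Otherwise $Jx-Ju$ and $Jv$ both annihilate $u$, so $Jx-Ju=\lambda Jv$, and $\lambda>0$ by strict monotonicity. In both cases $u=\Pi_Kx$ by Lemma 2.1. Thus (iv) implies (i).

Suppose that (iv) fails. Then $X$ has a three-dimensional subspace which is not Euclidean. Theorem 3.1, applied to it, gives nonzero vectors $u,v,k$ with
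$$\langle Jv,u\rangle=\langle Jv,k\rangle=0,\qquad\langle J(u+v)-Ju,u\rangle=0,\qquad\langle J(u+v)-Ju,k\rangle>0.$$
Let $x=u+v$, and let $K$ be any closed convex cone such that
$$\{u,k\}\subset K\subset\{y\in X:\langle Jv,y\rangle\le0\}.$$
By Lemma 2.1, $P_Kx=u$, so (1) holds. But $Jx-Ju\notin K^0$, so $\Pi_Kx\ne u$. The choices $K=\operatorname{span}\{u,k\}$ and $K=\ker Jv$ show that (ii) and (iii) fail. $\square$

**Remark.** The proof also gives counterexamples in which $K$ is a half-space or a pointed cone with two generators. In particular, the criterion fails in every $L_p$ space of dimension at least three with $1<p<\infty$, $p\ne2$.

To measure how large the failure can be, we construct norms with prescribed values of the duality mapping.

**Lemma 4.1.** *Let $y_1,\dots,y_m\in\mathbb R^n$, and let $\varphi_1,\dots,\varphi_m$ be linear functionals with $\varphi_i(y_i)=1$ and $|\varphi_i(y_j)|<1$ for $i\ne j$. Then there is a strictly convex and smooth norm on $\mathbb R^n$ with $\|y_i\|=1$ and $Jy_i=\varphi_i$ for all $i$.*

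**Proof.** Let $|\cdot|$ be the Euclidean norm, and consider the positive definite forms
$$Q_i(y)=\varphi_i(y)^2+\eta\,|y-\varphi_i(y)y_i|^2.$$
For small $\eta>0$ there is $\rho\in(0,1)$ with $Q_i(y_j)<\rho$ whenever $i\neq j$. Take a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,\rho]$, $\psi'>0$ on $(\rho,\infty)$, and $\psi(1)=1$. Put $G=\sum_i\psi\circ Q_i$.

The set $\{G\le1\}$ is a symmetric convex body. On its boundary $G$ has nonzero gradient and positive definite Hessian, so it is the unit ball of a strictly convex and smooth norm. Finally, $G(y_i)=1$ and $DG(y_i)=2\psi'(1)\varphi_i$. $\square$

**Theorem 4.2.** *Let $K$ be a nonempty closed convex cone in a real reflexive strictly convex and smooth Banach space. Then $\|P_Kx-\Pi_Kx\|\le3\|x\|$ for all $x$, and*
$$\|P_Kx-\Pi_Kx\|\le2\|x\|\quad\text{if (1) holds}.$$
*Neither constant can be replaced by a smaller one valid in all such spaces, even for two-dimensional subspaces of three-dimensional spaces.*

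**Proof.** Since $\|\Pi_Kx\|^2=\langle Jx,\Pi_Kx\rangle$, we have $\|\Pi_Kx\|\le\|x\|$. Since $\|x-P_Kx\|\le\|x\|$, we have $\|P_Kx\|\le2\|x\|$. Under (1), $\|P_Kx\|^2=\langle Jx,P_Kx\rangle$, so $\|P_Kx\|\le\|x\|$. This proves both inequalities.

For sharpness, let $K=\operatorname{span}\{e_1,e_2\}\subset\mathbb R^3$, $0.9<b<1$ and $s=\sqrt{1-b^4}$. Each row of the following table satisfies the hypotheses of Lemma 4.1 for the four points $e_1,e_2,e_3,x$.

| $x$ | $Jx$ | $Je_1$ | $Je_2$ | $Je_3$ |
|---|---|---|---|---|
| $(b^2,0,s)$ | $(b^2,b,s)$ | $(1,-b,0)$ | $(b,1,0)$ | $(0,0,1)$ |
| $(2b^2,0,b)$ | $(\frac1{2b^2},b,0)$ | $(1,-b,-b)$ | $(\frac1{2b^3},1,-\frac12)$ | $(0,0,1)$ |

For both resulting norms, $J(x-x_1e_1)$ and $Jx-J(be_2)$ annihilate $K$. Hence $P_Kx=x_1e_1$ and $\Pi_Kx=be_2$, and
$$\|P_Kx-\Pi_Kx\|\ge\langle Je_1,x_1e_1-be_2\rangle=x_1+b^2.$$
In the first row this equals $2b^2$, and (1) holds because $\langle Jx,P_Kx\rangle=b^4=\|P_Kx\|^2$. In the second row it equals $3b^2$. Since $\|x\|=1$, it remains to let $b\to1$. $\square$

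## 5. The criterion imposed at every point

One may try to save the criterion by fixing $K$ and requiring (1) for all $x$. This works for two classes of cones.

**Theorem 5.1.** *Let $X$ be a real reflexive strictly convex and smooth Banach space. Suppose that $K$ is a closed subspace, or that $\dim X<\infty$ and $K$ is a polyhedral cone. Then $P_K=\Pi_K$ if and only if (1) holds for every $x\in X$.*

**Proof.** Necessity follows from Lemma 2.1. Assume (1) for all $x$. Let $\xi\in K^0$, $v=J^{-1}\xi$ and $k\in K\cap\ker\xi$. Then $P_K(tk+v)=tk$ for $t>0$, and (1) says that $f(tk+v)-f(tk)$ has zero derivative in $t$. Hence $f(k+v)-f(k)=f(v)$ on the convex cone $K\cap\ker\xi$. Differentiating along this cone, we see that for $u\in K$ and $\xi\in N_K(u)$,
$$T_u\xi:=J(u+J^{-1}\xi)-Ju\quad\text{annihilates }K\cap\ker\xi.\tag{9}$$

If $K$ is a subspace, take $u=P_Kx$ and $\xi=J(x-u)$. Then $K\subset\ker\xi$, so $Jx-Ju$ annihilates $K$, and $u=\Pi_Kx$.

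In the polyhedral case, take $u=\Pi_Kx$, $N=N_K(u)$ and $\zeta=Jx-Ju\in N$. Consider the continuous field $W(\xi)=\zeta-T_u\xi$ on the compact convex set $D=\{\xi\in N:\|\xi\|_*\le\rho\}$, where $\rho$ is large.

By (9) and Farkas' lemma, $-T_u\xi\in K^0+\mathbb R\xi$. Since $T_u\xi$ and $\xi$ annihilate $u$, in fact $-T_u\xi\in N+\mathbb R\xi$. So $\xi+sW(\xi)\in N$ for small $s>0$. If $\|\xi\|_*=\rho$, then
$$\langle W(\xi),J^{-1}\xi\rangle=-\rho^2+O(\rho)<0,$$
uniformly in $\xi$. Thus, for every $\xi\in D$, we have $\xi+sW(\xi)\in D$ for small $s>0$.

Let $\Pr$ be the nearest point map onto $D$ for an auxiliary inner product. By Brouwer's theorem, $\xi=\Pr(\xi+W(\xi))$ for some $\xi\in D$. The vector $W(\xi)$ is then both an outer normal to $D$ and a feasible direction, so it is zero. This means that $x=u+J^{-1}\xi$ with $\xi\in N_K(u)$, and hence $u=P_Kx$. $\square$

Polyhedrality cannot be omitted, even for norms arbitrarily close to the Euclidean one. Write points of $\mathbb R^3$ as $x=(y,z)$ with $y\in\mathbb R^2$, and let $|y|$ be the Euclidean norm of $y$.

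**Theorem 5.2.** *Let $K=\{(y,z):|y|\le z\}$. There are strictly convex norms on $\mathbb R^3$, of class $C^\infty$ away from the origin and arbitrarily close to the Euclidean norm, for which (1) holds at every point, while*
$$P_K(y,z)\ne\Pi_K(y,z)\quad\text{whenever }|z|<|y|\text{ and }y_1y_2\ne0.$$

**Proof.** For $0<\eta<\frac12$, put
$$Q(y)=y_1^2+(1+\eta)y_2^2,\qquad\gamma(y)=\frac{Q(y)}{2Q(y)-|y|^2}.$$
Take an even $C^\infty$ function $\chi$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Define
$$\|(y,z)\|^2=Q(y)+z^2\big[1+\chi(z/|y|)(\gamma(y)-1)\big],$$
where the bracket equals $1$ if $y=0$. This function is even, homogeneous of degree two, and $C^\infty$ away from the origin. As $\eta\to0$, it tends to $|y|^2+z^2$ with all derivatives, uniformly on the Euclidean sphere. For small $\eta$ its Hessian is therefore positive definite, and it is the square of a strictly convex and smooth norm.

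In the region $|z|<2|y|$,
$$J(y,z)=\big(\tfrac12\nabla Q(y)+\tfrac12z^2\nabla\gamma(y),\ \gamma(y)z\big).\tag{10}$$
For $e\in\mathbb R^2$ with $|e|=1$, set
$$m=2Q(e)-1=Q(e)/\gamma(e)\in[1,2),\qquad u_e=(e,1),\qquad v_e=(e,-m).$$
Differentiating $1/\gamma=2-|y|^2/Q$ gives
$$m^2\nabla\gamma(e)=2Q(e)e-\nabla Q(e).\tag{11}$$
By (10) and (11), $Jv_e=Q(e)(e,-1)$. This functional generates the ray $N_K(au_e)$ for every $a>0$.

By Lemma 2.1, the points $x\notin K$ with $P_Kx\ne0$ are therefore exactly the points $x=au_e+bv_e$ with $a,b>0$, and for them $P_Kx=au_e$. They include all points with $|z|<|y|$. If $x\in K$ or $P_Kx=0$, then (1) is trivial.

Let $x=au_e+bv_e$ with $a,b>0$. Since $\nabla\gamma$ is homogeneous of degree $-1$ and
$$\frac{(a-bm)^2}{a+b}-a-bm^2=-\frac{ab(1+m)^2}{a+b},$$
formula (10) yields
$$Jx-JP_Kx=bQ(e)\,(e,-1)-\frac{ab(1+m)^2}{2(a+b)}\,\big(\nabla\gamma(e),0\big).$$
Both terms annihilate $u_e$, because $\nabla\gamma(e)\cdot e=0$. Hence (1) holds at every point.

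Finally, $Jx-JP_Kx$ lies in $N_K(au_e)$ only if $\nabla\gamma(e)=0$. By (11), this happens only when $e$ is an eigenvector of $Q$, that is, when $y_1y_2=0$. Lemma 2.1 completes the proof. $\square$
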